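# Bootstrapping Staggered Fitted Q-Evaluation for Off-Policy Inference at the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The bootstrap is known to reproduce the error distribution of fitted Q-evaluation (FQE) when the model is fixed and the number of episodes $K$ tends to infinity. We determine how many episodes such inference needs when the feature dimension $d$ and the horizon $H$ also grow. Let $L\ge d$ be the largest leverage of a feature vector. We introduce *staggered FQE*, which has the asymptotic variance of FQE and no tuning parameter. Under policy completeness and a nondegenerate variance, it is asymptotically normal and its bootstrap is distributionally consistent once $K/(LH)\to\infty$ and $K\ge CL\log d$. Both requirements are necessary in the worst case for every estimator, up to the value of $C$. For ordinary FQE we show that the threshold for normality is $K\gg d^2H$ when $L\asymp d$, and that its bootstrap interval can have vanishing coverage where the staggered interval is valid. The bootstrap guarantees hold whether episodes or single transitions are resampled.

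## 1. Introduction

Off-policy evaluation (OPE) asks for the value of a target policy, given episodes logged under another policy. FQE answers this question with $H$ backward regressions. Hao et al. (2021) turned FQE into a tool for inference. For a policy-complete linear class and $N=KH$ logged transitions, they proved that $\sqrt N(\hat v-v)$ and its episode-bootstrap counterpart share the limit $\mathcal N(0,\sigma^2)$.

Their theorem holds the MDP, the features and the horizon fixed. It does not say whether a given dataset is large enough, or whether another method would need less data. We answer both questions in their model. The summary below assumes that the variance is nondegenerate, in a sense quantified in Section 4.

- We propose staggered FQE and bound the Kolmogorov distance from $\mathcal N(0,\sigma^2)$ of both its error distribution and its bootstrap distribution by $C(LH/K)^{1/3}+Cde^{-cK/L}$ (Theorems 4.2 and 5.1). No mixing, density-ratio or per-step coverage condition is used.
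- We prove a matching lower bound. Any estimator that attains this normal limit uniformly needs $K/(LH)\to\infty$ and $K\gtrsim L\log d$ (Theorem 4.4). The sample size required is therefore $L(H+\log d)$, with no logarithmic gap.
- We extend the theorem of Hao et al., for their own estimator and bootstrap, to $K\gg dLH$ (Theorem 6.1). This range is sharp when $L\asymp d$ (Proposition 6.2), so the estimator has to be changed to reach the optimal sample size.
- We show that resampling individual transitions is consistent too, although the transitions are dependent.

**Related Work.** The closest results are those of Hao et al. (2021) and their extension to differentiable function classes by Zhang et al. (2022). For tabular models, Kostrikov & Nachum (2020) treated independent transitions, and Su et al. (2026) and Wang et al. (2026) treated model-based resampling. All these bootstrap theorems concern a fixed model. Samsonov et al. (2024) and Wu et al. (2024) give quantitative normal approximations for averaged temporal-difference learning in discounted problems.

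Finite-sample error bounds for linear OPE appear in Duan & Wang (2020), Wang et al. (2024), Amortila et al. (2026) and Li & Jiang (2026). In the present model, the remainder bound of Duan & Wang has order $dH^{3.5}/N$, apart from logarithms and condition numbers. When $\sigma\asymp H^2$, it is negligible for $K\gg d^2H^2$. Our requirement in that case is $K\gg d(H+\log d)$.

For independent data, bias correction is known to overcome quadratic dependence on the dimension. Lin et al. (2024) use the jackknife, and Chang & Kuchibhotla (2026) reach nearly linear dimension through high-order expansions. These works do not address a growing number of composed regressions on dependent transitions.

We borrow several ideas. The martingale structure of FQE in time-inhomogeneous MDPs is used by Yin & Wang (2020) and Li & Jiang (2026). Fresh data for each backup appear in Munos & Szepesvári (2008). Averaging over cyclic shifts is a device from incomplete U-statistics (Blom, 1976). The lower bounds use the mixture method (Ingster & Suslina, 2003) and Poisson moment matching (Wu & Yang, 2019). The $d\log d$ obstruction is closely related to the bandit lower bound of Ma et al. (2021). Our new ingredient is an arrangement of time-homogeneous data that restores the martingale structure while keeping the pooled covariance and the pooled variance $\sigma^2$.

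## 2. Preliminary

The MDP has a time-homogeneous transition kernel $P$, a reward function $r:\mathcal S\times\mathcal A\to[0,1]$ and horizon $H$. The target policy $\pi$ has value functions $Q_h,V_h$, with $V_{H+1}=0$. Its value under a known initial distribution is $v$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $C_0,c_0$ denote fixed ones.

**Off-policy evaluation.** The dataset $\mathcal D$ contains $K$ i.i.d. episodes of length $H$, hence $N=KH$ transitions. The behavior policy is unknown and may depend on the history of the current episode. We assume $K=4m$ for an integer $m$, which costs at most three episodes.

Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ be a bounded feature map. For a transition $\tau=(s,a,r_\tau,s')$, put
$$\phi_\tau=\phi(s,a),\qquad \psi_\tau=\mathbb E_{a'\sim\pi(\cdot|s')}\phi(s',a').$$
Also put $\nu_h=\mathbb E^\pi\phi(s_h,a_h)$. The vector $\nu_1$ is known.

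**Fitted Q-evaluation.** Given a set $\mathcal B$ of transitions with weights $W_\tau\ge0$, define the backup
$$\mathsf T_{\mathcal B}(\theta)=\arg\min_{w\in\mathbb R^d}\sum_{\tau\in\mathcal B}W_\tau\big(\phi_\tau^\top w-r_\tau-\psi_\tau^\top\theta\big)^2,$$
taking the minimizer of least norm. Point estimates use $W\equiv1$. Ordinary FQE, which we call *pooled*, uses all the data in every backup:
$$\hat v=\nu_1^\top\mathsf T_{\mathcal D}^{H}(0).$$

**Off-policy inference.** Let $\check v$ be an estimator and $\check v^*$ its bootstrap version. Let $\mathbb P^*$ denote probability over the bootstrap weights alone, and $\Phi$ the standard normal distribution function. We measure accuracy by
$$\Delta(\check v)=\sup_x\big|\mathbb P\big(\sqrt N(\check v-v)\le\sigma x\big)-\Phi(x)\big|,$$
$$\Delta^*(\check v)=\mathbb E\sup_x\big|\mathbb P^*\big(\sqrt N(\check v^*-\check v)\le\sigma x\big)-\Phi(x)\big|,$$
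with $\sigma$ as in (2) below. The sum $\Delta+\Delta^*$ bounds the expected Kolmogorov distance between the bootstrap distribution and the true error distribution.

## 3. Bootstrapping Staggered Fitted Q-Evaluation

Pooled FQE has two sources of bias. Each transition is used in every backup, and the noise in one transition affects later regressors from the same episode. Giving each backup its own episodes removes only the first source. Giving backup $h$ the $h$-th step of every episode removes both, but it requires coverage at each step and changes the variance. We instead shift the episodes against one another.

**Algorithm 1 (Staggered FQE).**

1. Divide the episodes into $m$ groups of four. Lay the episodes of each group end to end, each in time order, around a *ring* with positions $\mathbb Z_{4H}$.
2. Rotate each ring by an independent uniform element of $\mathbb Z_{4H}$.
3. For $t\in\mathbb Z_{4H}$, let the *slice* $\mathcal B_t$ consist of the $m$ transitions at position $t$.
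4. Return
$$\tilde v=\frac1{4H}\sum_{j\in\mathbb Z_{4H}}\nu_1^\top\big(\mathsf T_{\mathcal B_{j+1}}\circ\cdots\circ\mathsf T_{\mathcal B_{j+H}}\big)(0).\tag{1}$$

Because of the rotations, each slice is an i.i.d. sample from the pooled transition distribution. Consecutive slices still respect the time order within every episode. The average over $j$ uses each transition exactly once at each level $h$.

Each backup is an affine map that is computed once. The total cost is $O(Nd^2+Hd^3+H^2d^2)$, which is $O(Nd^2)$ for $K\ge dH$.

To bootstrap, we keep the rotations fixed and recompute the estimator with random weights, drawn independently of the data and the rotations. The resampling units are either the $J=K$ episodes or the $J=N$ transitions, and each transition inherits the weight of its unit. We consider two standard weight laws:

- *Double-or-nothing weights* are i.i.d. uniform on $\{0,2\}$.
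- *Efron's weights* count how often each unit appears in $J$ draws with replacement.

### 3.1. Episodes or transitions as the resampling unit

Hao et al. (2021) concluded from simulations that resampling transitions is inconsistent because of dependence within episodes. Under their assumptions, Theorem 6.1 shows that it is consistent. The leading error term is a sum of martingale differences, so its variance contains no covariances between transitions. Gonçalves & Kilian (2004) use the same mechanism for autoregressions.

## 4. Asymptotic Distribution and Optimality of Staggered FQE

**Notations.** With the expectation taken under the behavior policy, let
$$\Sigma=\mathbb E\frac1N\sum_{\tau\in\mathcal D}\phi_\tau\phi_\tau^\top,\qquad L=\sup_{s,a}\phi(s,a)^\top\Sigma^{-1}\phi(s,a),\qquad \chi^2=\max_{h\le H}\nu_h^\top\Sigma^{-1}\nu_h.$$
We always have $L\ge d$. If $\|\phi\|_\infty\le1$, then $L\le d/\lambda_{\min}(\Sigma)$. Define
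$$\varepsilon_{h,\tau}=r_\tau+V_{h+1}(s')-Q_h(s,a),\qquad q_\tau=\sum_{h=1}^H\nu_h^\top\Sigma^{-1}\phi_\tau\,\varepsilon_{h,\tau},\qquad \sigma^2=\mathbb E\frac1N\sum_\tau q_\tau^2.\tag{2}$$
Expanding the square gives the variance formula of Hao et al. (2021).

### 4.1. Normal approximation

**Condition 4.1 (Policy completeness and nondegeneracy).** The span of the features contains $r$ and is invariant under the map $g\mapsto\mathbb E^\pi[g(s',a')\mid s,a]$. Moreover, $\Sigma\succ0$ and $\sigma>0$.

A bound on the standardized error must account for how small $\sigma$ is. Fix numbers $b_h$ such that $\mathbb E[\varepsilon_{h,\tau}^2\mid s,a]\le b_h^2$ and $|\varepsilon_{h,\tau}|\le\sqrt H\,b_h$ almost surely. The choice $b_h=\sup V_{h+1}-\inf V_{h+1}$ is always admissible, and so is $b_h=H-h$. Set
$$\kappa=\frac{\chi\sum_hb_h}{\sigma}.$$
Minkowski's inequality gives $\kappa\ge1$. For a fixed MDP, $\kappa$ is a constant. It also stays bounded when $\sigma\asymp\chi H^2$, and when the value functions have bounded range and $\sigma\asymp\chi H$.

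**Theorem 4.2 (Normal approximation).** Under Condition 4.1,
$$\Delta(\tilde v)\le C\Big(\frac{\kappa^2LH}{K}\Big)^{1/3}+Cd\,e^{-cK/L}.$$

The proof compares $\tilde v-v$ with $N^{-1}\sum_\tau q_\tau$. The difference is an average of $4H$ terms, one for each slice, and the ring construction makes these terms orthogonal.

**Remark 4.3.** The leading term does not depend on the rotations, and it is also the leading term of pooled FQE. For a fixed model, the two estimators therefore differ by $o_P(N^{-1/2})$.

### 4.2. Optimality of the sample size

Let $\mathfrak M(d,L,H)$ be the class of OPE instances that satisfy Condition 4.1 and have horizon $H$, dimension at most $d$, leverage at most $L$, and $\kappa\le6$.

**Theorem 4.4 (Sample size lower bound).** Consider a sequence of tuples $(d,L,H,K)$ with $d\to\infty$, $L\ge8d$, $H\ge3$ and $K/H\to\infty$. Suppose that some possibly randomized estimators satisfy $\sup_{\mathfrak M(d,L,H)}\Delta(\check v)\to0$. Then
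$$\frac K{LH}\to\infty\qquad\text{and, eventually,}\qquad K>c_0L\log d.$$
Moreover, if $LH\le K\le c_0L\log d$ along the sequence, every sequence of estimators satisfies
$$\sup_{\mathfrak M(d,L,H)}\mathbb P\big(|\check v-v|\ge d^{1/4}\sigma/\sqrt N\big)\ge\tfrac12-o(1).\tag{3}$$

Conversely, Theorem 4.2 gives $\sup_{\mathfrak M}\Delta(\tilde v)\to0$ whenever $K/(LH)\to\infty$ and $K\ge C_0L\log d$. The necessary and sufficient conditions differ only in the constant multiplying $L\log d$.

## 5. Distributional Consistency of Bootstrapping Staggered FQE

The bootstrap recovers the error distribution at the same sample size, without knowing $\sigma$, $L$ or $\kappa$.

**Theorem 5.1 (Distributional consistency).** Assume Condition 4.1, and resample either episodes or transitions. With double-or-nothing weights,
$$\Delta(\tilde v)+\Delta^*(\tilde v)\le C\Big(\frac{\kappa^2LH}{K}\Big)^{1/3}+Cd\,e^{-cK/L}.$$
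The same bound holds for Efron's weights if $K\ge C_0L\log^3N$.

Let $q^*_\alpha$ be the $\alpha$-quantile of $\tilde v^*-\tilde v$ under $\mathbb P^*$, and set
$$\mathrm{CI}(\delta)=[\tilde v-q^*_{1-\delta/2},\ \tilde v-q^*_{\delta/2}].$$

**Corollary 5.2 (Coverage and length).** Fix $\delta\in(0,1)$. Consider any sequence of instances satisfying Condition 4.1 with $\kappa^2LH/K\to0$ and $K\ge C_0L\log d$. For Efron's weights, also require $K\ge C_0L\log^3N$. Then $\mathbb P(v\in\mathrm{CI}(\delta))\to1-\delta$, and the interval has length
$$\big(2\Phi^{-1}(1-\delta/2)+o_P(1)\big)\,\sigma/\sqrt N.$$

## 6. Bootstrapping FQE without Staggering

We now return to the procedure of Hao et al. (2021).

**Theorem 6.1 (Pooled FQE).** Under Condition 4.1, for either resampling unit and either weight law,
$$\Delta(\hat v)+\Delta^*(\hat v)\le C\Big(\frac{\kappa^2dLH}{K}\Big)^{1/4}.$$

For a fixed instance and Efron's weights on episodes, this recovers their theorem with a rate. The extra factor $d$ cannot be removed.

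**Proposition 6.2 (Failure of pooled FQE).** For every $d$ and every $H\ge3$, there is an instance with $L=4d$ and $\kappa\le6$ such that the following hold.

(a) If $K\ge16d(H+\log d)$ and $K=o(d^2H)$, then $\sqrt N(\hat v-v)/\sigma\to\infty$ in probability.

(b) If $H=d$ and $dH\ll K\ll d^{4/3}H$, then the interval $\mathrm{CI}(\delta)$ built from $\hat v$ has coverage tending to zero, for either resampling unit and either weight law.

The ranges differ because the bootstrap reproduces the leading part of the bias. The exponent in (b) corresponds to the regime $d=o(n^{3/4})$ of Mammen (1993) for the pairs bootstrap in regression.

## 7. Conclusion

Under policy completeness and with $\kappa$ bounded, the number of episodes needed for normal inference at the FQE variance is $L(H+\log d)$. Staggered FQE and its bootstrap attain this threshold, and pooled FQE does not. We do not claim that the exponents $1/3$ and $1/4$, or the dependence on $\kappa$, are optimal. We also leave open whether Efron's weights need the additional condition $K\gtrsim L\log^3N$.

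## References

Amortila, P., Huang, A., Krishnamurthy, A., and Jiang, N. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030, 2026.

Blom, G. Some properties of incomplete U-statistics. *Biometrika*, 1976.

Burkholder, D. L. Distribution function inequalities for martingales. *Annals of Probability*, 1973.

Chang, W. and Kuchibhotla, A. K. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

Duan, Y. and Wang, M. Minimax-optimal off-policy evaluation with linear function approximation. arXiv:2002.09516, 2020.

Gonçalves, S. and Kilian, L. Bootstrapping autoregressions with conditional heteroskedasticity of unknown form. *Journal of Econometrics*, 2004.

Hao, B., Ji, X., Duan, Y., Lu, H., Szepesvári, C., and Wang, M. Bootstrapping fitted Q-evaluation for off-policy inference. *ICML*, 2021.

Ingster, Y. I. and Suslina, I. A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

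Joag-Dev, K. and Proschan, F. Negative association of random variables with applications. *Annals of Statistics*, 1983.

Kostrikov, I. and Nachum, O. Statistical bootstrapping for uncertainty estimation in off-policy evaluation. arXiv:2007.13609, 2020.

Li, X. and Jiang, N. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.

Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.

Ma, C., Zhu, B., Jiao, J., and Wainwright, M. J. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781, 2021.

Mammen, E. Bootstrap and wild bootstrap for high dimensional linear models. *Annals of Statistics*, 1993.

Munos, R. and Szepesvári, C. Finite-time bounds for fitted value iteration. *JMLR*, 2008.

Samsonov, S., Moulines, E., Shao, Q.-M., Zhang, Z.-S., and Naumov, A. Gaussian approximation and multiplier bootstrap for Polyak–Ruppert averaged linear stochastic approximation with applications to TD learning. arXiv:2405.16644, 2024.

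Su, Z., Banerjee, I., and Klabjan, D. Model-based bootstrap of controlled Markov chains. arXiv:2605.12410, 2026.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

Wang, J., Qi, Z., and Wong, R. K. W. A fine-grained analysis of fitted Q-evaluation: Beyond parametric models. *ICML*, 2024.

Wang, W., Li, Y., Wu, X., and Jing, B. Model-based bootstrap for offline policy evaluation in tabular reinforcement learning. arXiv:2609.20389, 2026.

Wu, W., Li, G., Wei, Y., and Rinaldo, A. Statistical inference for policy evaluation with temporal difference learning. arXiv:2410.16106, 2024.

Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

Yin, M. and Wang, Y.-X. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*, 2020.

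Zhang, R., Zhang, X., Ni, C., and Wang, M. Off-policy fitted Q-evaluation with differentiable function approximators: Z-estimation and inference theory. arXiv:2202.04970, 2022.

## A. Proofs of Main Theorems

### A.1. Consequences of completeness

When their Gram matrices are invertible, both estimators are unchanged by an invertible linear transformation of the features. The upper bounds use the estimators only on such events. In proving them we may therefore take $\Sigma=I$, so that $\|\phi\|^2\le L$ and $\|\nu_h\|\le\chi$.

By completeness, there are a matrix $M$ and vectors $w_h$, with $w_{H+1}=0$, such that
$$\mathbb E[\psi_\tau\mid s,a]=M^\top\phi_\tau,\qquad Q_h=\phi^\top w_h,\qquad \nu_{h+1}=M^\top\nu_h.$$
Put $\zeta_\tau=\psi_\tau-M^\top\phi_\tau$. The Bellman equation gives $\varepsilon_{h,\tau}=\zeta_\tau^\top w_{h+1}$.

The vector $(M^\top)^k\psi_\tau$ is the expected feature $k$ steps after $s'$ under $\pi$, so its squared norm is at most $L$. A variance is at most the corresponding second moment, and hence
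$$\mathbb E\big[\|(M^\top)^k\zeta_\tau\|^2\mid s,a\big]\le L\qquad\text{for all }k\ge0.\tag{4}$$

Both weight laws, and the constant weights $W\equiv1$, have $\mathbb EW_i=1$ and covariance matrix at most the identity. So, for deterministic vectors $y_i$ indexed by the units,
$$\mathbb EW_i^2\le2,\qquad \mathbb E\Big\|\sum_i(W_i-1)y_i\Big\|^2\le\sum_i\|y_i\|^2.\tag{5}$$

For either estimator, computed with weights $W$, define the linear term and the standardized remainder by
$$\ell(W)=\frac1N\sum_\tau W_\tau q_\tau,\qquad R(W)=\frac{\sqrt N}{\sigma}\big(\check v(W)-v-\ell(W)\big).$$
We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### A.2. Linearization of staggered FQE

Slice indices are taken modulo $4H$. Let $\mathcal G_t$ be the σ-field generated by the rotations, the weights, the transitions in slices $t-3H+1,\dots,t-1$, and the state-action pairs in slice $t$.

**Lemma A.1.** Let $\tau$ be the transition of a given ring in slice $t$, with state-action pair $(s,a)$. Conditionally on $\mathcal G_t$ and on the other transitions of slice $t$, its next state has law $P(\cdot|s,a)$.

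*Proof.* Fix the rotations and the weights. Then $\tau$ is step $l$ of a specific episode. The later steps of that episode lie in slices $t+1,\dots,t+H-1$. Modulo $4H$, none of these is among $t-3H+1,\dots,t$.

Everything we condition on is therefore a function of the other episodes and of this episode's history up to $(s_l,a_l)$. Independence of the episodes and the Markov property give the claim. ∎

**Lemma A.2.** Suppose $K\ge576LH$. For constant or double-or-nothing weights, there is an event $\mathcal E$ such that the remainder of staggered FQE satisfies
$$\mathbb E[R(W)^2\mathbf 1_{\mathcal E}]\le C\kappa^2LH/K,\qquad \mathbb P(\mathcal E^c)\le Cde^{-cK/L}.$$
For Efron's weights and $K\ge C_0L\log^3N$, the same holds with $CH/K$ added to the probability bound.

*Proof.* With all sums over $\tau\in\mathcal B_t$, define
$$\Sigma_t=\frac1m\sum W_\tau\phi_\tau\phi_\tau^\top,\qquad \Sigma_t'=\frac1m\sum W_\tau^2\phi_\tau\phi_\tau^\top,$$
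$$\Xi_t=\frac1m\sum W_\tau\phi_\tau\zeta_\tau^\top,\qquad Z_{t,h}=\frac1m\sum W_\tau\phi_\tau\varepsilon_{h,\tau}.$$
Let $\mathcal E_t=\{\Sigma_t\succeq I/2,\ \Sigma_t'\preceq36\Sigma_t\}$, which belongs to $\mathcal G_t$, and let $\mathcal E=\bigcap_t\mathcal E_t$.

By Lemma A.1, the summands of $\Xi_t$ and of $Z_{t,h}$ are centered and uncorrelated given $\mathcal G_t$. Together with (4), this gives, for every $\mathcal G_t$-measurable vector $u$,
$$\mathbb E\big[\|(M^\top)^k\Xi_t^\top u\|^2\mid\mathcal G_t\big]\le\frac Lm\,u^\top\Sigma_t'u,\qquad \mathbb E\big[(u^\top Z_{t,h})^2\mid\mathcal G_t\big]\le\frac{b_h^2}m\,u^\top\Sigma_t'u.\tag{6}$$

**Step 1: an exact identity.** Define recursively
$$a_{t,1}=\nu_1,\qquad u_{t,h}=\begin{cases}\Sigma_t^{-1}a_{t,h}&\text{on }\mathcal E_t,\\0&\text{otherwise,}\end{cases}\qquad a_{t+1,h+1}=M^\top a_{t,h}+\Xi_t^\top u_{t,h}.$$
The vector $a_{t,h}$ depends only on the weighted slices $t-h+1,\dots,t-1$. Hence $u_{t,h}$ is $\mathcal G_t$-measurable.

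Consider the $j$-th term of (1) on $\mathcal E$. Let $\theta_{H+1}=0$, $\theta_h=\mathsf T_{\mathcal B_{j+h}}(\theta_{h+1})$ and $e_h=\theta_h-w_h$. With $t=j+h$, the normal equations read
$$\Sigma_te_h=Z_{t,h}+(\Sigma_tM+\Xi_t)e_{h+1}.$$
Multiplying by $u_{t,h}^\top$ gives $a_{t,h}^\top e_h=u_{t,h}^\top Z_{t,h}+a_{t+1,h+1}^\top e_{h+1}$. Summing over $h$ and averaging over $j$, we obtain
$$\tilde v(W)-v=\frac1{4H}\sum_t\sum_hu_{t,h}^\top Z_{t,h}.$$
The slices partition $\mathcal D$, so $\ell(W)$ is the same expression with $\nu_h$ in place of $u_{t,h}$. Thus, on $\mathcal E$,
$$\tilde v(W)-v-\ell(W)=\frac1{4H}\sum_tY_t,\qquad Y_t=\mathbf 1_{\mathcal E_t}\sum_h(u_{t,h}-\nu_h)^\top Z_{t,h}.\tag{7}$$

**Step 2: $a_{t,h}$ is close to $\nu_h$.** Unrolling the recursion gives
$$a_{j+h,h}-\nu_h=\sum_{g<h}(M^\top)^{h-1-g}\,\Xi_{j+g}^\top u_{j+g,g}.$$
The $g$-th term is centered given $\mathcal G_{j+g}$, and the earlier terms are $\mathcal G_{j+g}$-measurable. The terms are therefore orthogonal.

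Put $A^2=\max_{t,h}\mathbb E\|a_{t,h}\|^2$, which is finite because all the variables are bounded. By the definition of $\mathcal E_t$, we have $u_{t,h}^\top\Sigma_t'u_{t,h}\le72\|a_{t,h}\|^2$. So (6) yields
$$\mathbb E\|a_{t,h}-\nu_h\|^2\le72LHA^2/m\le A^2/2.$$
Since $\mathbb Ea_{t,h}=\nu_h$, it follows that $A^2\le\chi^2+A^2/2$. Therefore
$$\mathbb E\|a_{t,h}-\nu_h\|^2\le144\chi^2LH/m.\tag{8}$$

**Step 3: the size of $Y_t$.** Let $\Sigma_t^0$ be the unweighted version of $\Sigma_t$. The $m$ transitions of a slice are i.i.d., satisfy $\mathbb E\phi_\tau\phi_\tau^\top=I$, and belong to distinct units. Also $\mathbb E\|\phi_\tau\phi_\tau^\top\nu_h\|^2\le L\chi^2$. Split $\Sigma_t-I$ into the orthogonal parts $\Sigma_t-\Sigma_t^0$ and $\Sigma_t^0-I$. By (5),
$$\mathbb E\|(\Sigma_t-I)\nu_h\|^2\le2L\chi^2/m.$$
On $\mathcal E_t$ we have $u_{t,h}-\nu_h=\Sigma_t^{-1}(a_{t,h}-\Sigma_t\nu_h)$, and hence
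$$(u_{t,h}-\nu_h)^\top\Sigma_t'(u_{t,h}-\nu_h)\le72\|a_{t,h}-\Sigma_t\nu_h\|^2.$$
Combining these bounds with (6), (8) and Minkowski's inequality over $h$ gives
$$\|Y_t\|_{L^2}\le\frac{C\chi\sqrt{LH}}m\sum_hb_h=\frac{C\kappa\sigma\sqrt{LH}}{m}.$$

**Step 4: orthogonality of the $Y_t$.** Any two distinct slices can be labeled $t$ and $t-k$ with $1\le k\le2H$. The variable $Y_{t-k}$ depends only on the weighted slices $t-k-H+1,\dots,t-k$, so it is $\mathcal G_t$-measurable. Since $\mathbb E[Y_t\mid\mathcal G_t]=0$, we get $\mathbb EY_tY_{t-k}=0$. By (7) and $N=4Hm$,
$$\mathbb E[R(W)^2\mathbf 1_{\mathcal E}]\le\frac{N}{\sigma^2}\cdot\frac{\max_t\mathbb EY_t^2}{4H}\le\frac{C\kappa^2LH}{K}.$$

**Step 5: the probability of $\mathcal E$.** By Lemma B.1, $\Sigma_t^0\succeq\frac34I$ except with probability $de^{-m/(32L)}$.

Given the data and the rotations, $\Sigma_t$ has mean $\Sigma_t^0$ and is a sum of independent positive semidefinite matrices of norm at most $2L/m$. For Efron's weights, the summands are indexed by the $J$ draws. A second use of Lemma B.1 gives $\Sigma_t\succeq\frac9{16}I$, except with total probability $2de^{-cK/L}$. We take a union bound over the $4H$ slices. Since $H\le K/L$, the factor $H$ is absorbed by decreasing $c$.

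For weights bounded by 2, the condition $\Sigma_t'\preceq36\Sigma_t$ is automatic, and the proof is complete in that case.

For Efron's weights, write $W_{k,l}$ for the weight of step $l$ of episode $k$. Each weight is $\mathrm{Binomial}(J,1/J)$, so $\mathbb Ee^{W}\le e^{e-1}$ and $\mathbb EW^4\le15$. For fixed $l$, the variables $W_{k,l}^2$ have nonpositive covariances by Lemma B.4. Markov's and Chebyshev's inequalities show that, except with probability $CH/K$,
$$\max_{k,l}W_{k,l}\le3\log N,\qquad \max_l\frac1K\sum_kW_{k,l}^2\le3.$$
Condition on such weights. Then $\Sigma_t'$ is a sum over rings of independent positive semidefinite matrices of norm at most $9L\log^2N/m$. Its mean is
$$\frac1N\sum_{k,l}W_{k,l}^2\,\mathbb E\big[\phi(s_l,a_l)\phi(s_l,a_l)^\top\big]\preceq3I.$$
By Lemma B.1, $\Sigma_t'\preceq18I$ for all $t$, except with probability $4Hd\exp(-cK/(L\log^2N))$. This is at most $1/N$ if $C_0$ is large. Together with $\Sigma_t\succeq I/2$, the bound $\Sigma_t'\preceq18I$ implies $\mathcal E_t$. ∎

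### A.3. Proofs of Theorems 4.2 and 5.1 and Corollary 5.2

**Lemma A.3.** Put $B=\kappa^2LH$. For either estimator and every $\epsilon>0$,
$$\Delta(\check v)\le\mathbb P(|R(\mathbf 1)|>\epsilon)+\epsilon+C\sqrt{B/K},$$
$$\Delta^*(\check v)\le\mathbb P(|R(\mathbf 1)|>\epsilon)+\mathbb P(|R(W)|>\epsilon)+\epsilon+C\sqrt{B/K}.$$

*Proof.* We may assume $B\le K$. For each unit $i$, put $X_i=\sqrt{J/N}\sum_{\tau\in i}q_\tau/\sigma$. Then
$$\sqrt N\ell(W)/\sigma=J^{-1/2}\sum_iW_iX_i.$$
Within an episode the $q_\tau$ are martingale differences, and $q_\tau^2\le B\sigma^2$. Hence the $X_i$ are centered and orthogonal, and
$$\frac1J\sum_i\mathbb EX_i^2=1,\qquad \frac1J\sum_i\mathbb EX_i^4\le CB,\qquad \frac1J\sum_i\mathbb E|X_i|^3\le C\sqrt B.$$
For transitions, the fourth-moment bound is immediate. For an episode, Lemma B.3 gives $\mathbb E(\sum q_\tau)^4\le C\,\mathbb E(\sum q_\tau^2)^2\le CH^2B\sigma^4$. The third-moment bound follows by Cauchy–Schwarz.

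Apply Lemma B.2 to the independent episodes. It shows that $\sqrt N\ell(\mathbf 1)/\sigma$ is within $C\sqrt{B/K}$ of $\mathcal N(0,1)$ in Kolmogorov distance. Adding a random variable $R$ increases this distance by at most $\mathbb P(|R|>\epsilon)+\epsilon/\sqrt{2\pi}$. This proves the first claim.

For the second claim, write
$$\sqrt N(\check v^*-\check v)/\sigma=J^{-1/2}\sum_i(W_i-1)X_i+R(W)-R(\mathbf 1).$$
Let $U=J^{-1}\sum X_i^2$ and $\bar X=J^{-1}\sum X_i$. Under $\mathbb P^*$, the first term on the right is a sum of $J$ independent centered variables. Its variance $\hat s^2$ equals $U$ for double-or-nothing weights and $U-\bar X^2$ for Efron's weights. The third absolute moments of the summands add up to at most $8J^{-3/2}\sum|X_i|^3$.

The variable $U$ is an average of $K$ i.i.d. episode contributions, each with mean one and second moment at most $CB$. Also $\mathbb E\bar X^2=1/J$. Thus $\mathbb E|\hat s^2-1|\le C\sqrt{B/K}$, and in particular $\mathbb P(\hat s^2<1/2)\le C\sqrt{B/K}$.

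On $\{\hat s^2\ge1/2\}$, Lemma B.2 bounds the conditional Kolmogorov distance of the first term from $\mathcal N(0,1)$ by
$$CJ^{-3/2}\sum_i|X_i|^3+C|\hat s^2-1|.$$
Add the remainder $R(W)-R(\mathbf 1)$ with threshold $2\epsilon$, and take expectations. ∎

We now prove the two theorems. Both are trivial if $K<576B$. Otherwise, take $\epsilon=(B/K)^{1/3}$. Lemma A.2 and Chebyshev's inequality give
$$\mathbb P(|R|>\epsilon)\le C\epsilon+Cde^{-cK/L}$$
for both $R=R(\mathbf 1)$ and $R=R(W)$. Lemma A.3 then yields Theorems 4.2 and 5.1.

In Corollary 5.2, a large $C_0$ ensures $de^{-cK/L}\le e^{-cK/(2L)}\to0$. Hence $\Delta+\Delta^*\to0$. It follows that $\sqrt Nq^*_\alpha/\sigma\to\Phi^{-1}(\alpha)$ in probability for each $\alpha\in(0,1)$. This gives the length, and Slutsky's lemma gives the coverage. ∎

### A.4. Proof of Theorem 4.4: Sample size lower bound

**A family of instances.** The states are $0,1,\dots,d$. The actions are *go*, *idle*, and the *probes* $1,\dots,d$. With $\mathbf e_j$ the standard basis of $\mathbb R^d$ and $\mathbf e_0=0$, set
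$$\phi(s,\text{go})=\mathbf e_s,\qquad \phi(s,j)=\mathbf e_j/2,\qquad \phi(s,\text{idle})=0,\qquad r=\mathbf 1^\top\phi.$$
Given $p\in[1-1/H,1]^d$, the next state is $j\ge1$ with probability $p_j\phi_j(s,a)$, and is $0$ otherwise. All episodes start uniformly on $\{1,\dots,d\}$. The target policy always plays *go*. Completeness holds with $M=\operatorname{diag}(p)$, and
$$\nu_{h,j}=\frac{p_j^{h-1}}d,\qquad w_{h,j}=\sum_{k=0}^{H-h}p_j^k,\qquad v=\frac1d\sum_jf(p_j),\quad\text{where }f(x)=\sum_{k=0}^{H-1}x^k.$$
On $[1-1/H,1]$ we have $x^{H-1}\ge1/e$, so
$$\tfrac1e\tbinom H2\le f'\le\tbinom H2,\qquad \tfrac2e\tbinom H3\le f''\le2\tbinom H3.\tag{9}$$

The behavior policy plays probe $j$ with probability $\mu_j$ and otherwise idles. In the *fresh* design it draws a new action at every step. In the *sticky* design it draws once and repeats that action for the whole episode. The sticky policy becomes stationary and Markov if the previous action is appended to the state.

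In both designs $\Sigma=\operatorname{diag}(\mu)/4$, so the leverage is $4/\min_j\mu_j$. After probe $j$, the indicator $Y=\mathbf 1\{s'=j\}$ is $\mathrm{Bernoulli}(p_j/2)$, and $\varepsilon_{h,\tau}=w_{h+1,j}(Y-p_j/2)$. Since $\sum_hp_j^{h-1}w_{h+1,j}=f'(p_j)$, we get
$$q_\tau=\frac{f'(p_j)(2Y-p_j)}{d\mu_j},\qquad \sigma^2=\sum_j\frac{f'(p_j)^2\,p_j(2-p_j)}{d^2\mu_j}.\tag{10}$$
Moreover, $\chi^2\le\sum_j4/(d^2\mu_j)$ and $p_j(2-p_j)\ge8/9$. With $b_h=H-h$, (9) and (10) give $\kappa\le2e\sqrt{9/8}<6$.

**Part 1: $K/(LH)\to\infty$ is necessary.** Suppose that $K/(LH)$ is bounded along a subsequence. Replace $L$ by $\min(L,K/H)$, and then $d$ by $\min(d,\lfloor L/8\rfloor)$. This shrinks the class, preserves $d\to\infty$ and $L\ge8d$, and gives $K\asymp LH$.

Use the fresh design with $\mu_j=\alpha/d$, where $\alpha=8d/L\le1$. Put
$$p_0=1-\frac1{2H},\qquad \beta=p_0(2-p_0),\qquad a=\sqrt{\frac\beta{\alpha N}}.$$
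Then $aH\sqrt d\asymp1$. By (9), along a further subsequence,
$$\frac{a\sqrt d\,f''(p_0)}{2f'(p_0)}\to\gamma\in(0,\infty).$$

Let $P_0$ be the law of the data when all $p_j=p_0$, and let $v_0,\sigma_0$ be the corresponding value and standard deviation. By (10), $s_0:=\sigma_0/\sqrt N=af'(p_0)$.

For $z\in\{\pm1\}^d$, let $P_z$ be the law of the data when
$$p_j=p_0+a(1+gz_j),\qquad g=\gamma^{1/2}d^{1/4}.$$
Let $\bar P$ be the average of $P_z$ over uniform $z$. Since $H|p_j-p_0|=O(d^{-1/4})$, these instances eventually belong to the class.

The polynomials $f'$ and $f''$ have nonnegative coefficients and degree below $H$. Their values between $p_0$ and $p_j$ are therefore $1+o(1)$ times their values at $p_0$, uniformly. Thus $\sigma_z/\sigma_0\to1$ uniformly in $z$. With $\bar z=d^{-1}\sum_jz_j$, Taylor's formula gives
$$\frac{v_z-v_0}{s_0}=1+g\bar z+\gamma^2+o(1),$$
and $g\bar z\to0$ in probability. The assumed uniform normal limit now implies that $T=(\check v-v_0)/s_0$ converges in law to $\mathcal N(0,1)$ under $P_0$, and to $\mathcal N(1+\gamma^2,1)$ under $\bar P$.

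We show that $P_0$ and $\bar P$ are too close for this. The likelihood ratio of one probe of $j$ is $1+(p_j-p_0)(2Y-p_0)/\beta$, and $\mathbb E_0(2Y-p_0)^2=\beta$. With $z'$ an independent copy of $z$,
$$\mathbb E_0\Big(\frac{d\bar P}{dP_0}\Big)^2=\mathbb E_{z,z'}\Big(1+\frac1{Nd}\sum_j(1+gz_j)(1+gz_j')\Big)^N\le\exp\Big(1+\frac{(g^2+2g)^2}{2d}\Big).$$
The inequality uses $1+x\le e^x$ and Hoeffding's lemma for the independent centered variables $g(z_j+z_j')+g^2z_jz_j'$. The right side tends to $e^{1+\gamma^2/2}$.

Apply Cauchy–Schwarz to $\varphi(T)$, for a bounded continuous $\varphi$, and pass to the limit. With $G\sim\mathcal N(0,1)$,
$$\big(\mathbb E\varphi(G+1+\gamma^2)\big)^2\le e^{1+\gamma^2/2}\,\mathbb E\varphi(G)^2.$$
Letting $\varphi(x)$ increase to $e^{(1+\gamma^2)x}$ gives $(1+\gamma^2)^2\le1+\gamma^2/2$. This is false for $\gamma>0$.

**Part 2: proof of (3).** Let $LH\le K\le c_0L\log d$, with $c_0=e^{-30}/64$. Put $D=\lceil(\log d)/10\rceil$. Draw $l\in\{0,\dots,D\}$ with probability $\binom Dl/(\mathcal Z(D+l))$, where the normalizing constant satisfies $\mathcal Z\le2^D/D$. Set
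$$y=1+l/D\in[1,2],\qquad z=(-1)^l.$$
The $D$-th finite difference annihilates polynomials of degree below $D$, so
$$\mathbb E[zy^k]=0\qquad\text{for }1\le k\le D.\tag{11}$$
On the other hand,
$$\mathbb Ez=\frac1{\mathcal Z}\int_0^1x^{D-1}(1-x)^D\,dx=\frac1{\mathcal ZD\binom{2D}D}\ge8^{-D}\ge\frac{d^{-0.21}}8.$$

Take i.i.d. copies $(y_j,z_j)$, $j\le d$. Define two priors, labeled $+$ and $-$, using the sticky design with
$$\mu_j=\frac{\alpha y_j}{\sum_iy_i},\qquad p_j=1-\frac1{2H}\pm\frac{z_j}{2H},\qquad \alpha=\frac{8d}L.$$
Since $\mu_j\ge4/L$, all these instances lie in the class. Their values are
$$v=\bar v\pm\tfrac12\big(f(1)-f(1-1/H)\big)\bar z,\qquad \bar v=\tfrac12\big(f(1)+f(1-1/H)\big).$$
By (9) and Chebyshev's inequality, $\pm(v-\bar v)\ge cHd^{-0.21}$ with prior probability tending to one. By (10) and $K\ge LH$, we have $\sigma/\sqrt N\le H/\sqrt d$. For large $d$, an estimator within $d^{1/4}\sigma/\sqrt N$ of $v$ therefore identifies the prior through the sign of $\check v-\bar v$. It remains to show that the two mixture laws of the data have total variation distance $o(1)$.

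Let $\lambda=16c_0\log d$. Consider an auxiliary experiment that reveals independent counts $n_j\sim\mathrm{Poisson}(\lambda y_j)$, and also reveals $p_j$ whenever $n_j>0$. The dataset can be simulated from this experiment as follows.

1. List each $j$ exactly $n_j$ times and shuffle the list. Given its length, the list is i.i.d. with probabilities $y_j/\sum_iy_i$.
2. Declare each episode active with probability $\alpha$, and let the other episodes idle.
3. Give each active episode the next probe in the list, and generate its transitions from the revealed $p_j$.

The simulation fails only if the list runs out. The number of active episodes is binomial with mean at most $\lambda d/2$, and the length of the list is Poisson with mean at least $\lambda d$. So failure has probability $o(1)$, and it suffices to compare the auxiliary experiments.

Under each prior, the auxiliary observations are i.i.d. across $j$. Expanding the exponential and using (11), the total variation distance for one coordinate is
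$$\sum_{n\ge1}\Big|\mathbb E\Big[z\,e^{-\lambda y}\frac{(\lambda y)^n}{n!}\Big]\Big|\le\sum_{n\ge1,\ i\ge0}\frac{\lambda^{n+i}}{n!\,i!}\big|\mathbb E[zy^{n+i}]\big|\le\sum_{k>D}\frac{(4\lambda)^k}{k!}.$$
The last sum is at most $e^{-30D}\exp(4e^{30}\lambda)\le d^{-2}$. The distance for all $d$ coordinates is thus at most $1/d$, which proves (3).

Finally, if $\sup_{\mathfrak M}\Delta(\check v)\to0$, Part 1 gives $K\ge LH$ eventually. Then (3) rules out any subsequence with $K\le c_0L\log d$. ∎

### A.5. Proof of Theorem 6.1: Pooled FQE

Take $\Sigma=I$ again. Define $\hat\Sigma,\hat\Xi,\hat Z_h$ like $\Sigma_t,\Xi_t,Z_{t,h}$, but averaging over all $N$ transitions. For a deterministic vector $u$,
$$\mathbb E\|(\hat\Sigma-I)u\|^2\le\frac{2L}K\|u\|^2,\qquad \mathbb E\|(M^\top)^k\hat\Xi^\top u\|^2\le\frac{2L}N\|u\|^2,\qquad \mathbb E\|\hat Z_h\|^2\le\frac{2db_h^2}N.\tag{12}$$
The first bound follows from independence of the episodes, Jensen's inequality and (5). The other two follow from martingale orthogonality given the weights, together with (4) and $\mathbb EW_\tau^2\le2$.

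When $\hat\Sigma$ is invertible, set $a_1=\nu_1$, $u_h=\hat\Sigma^{-1}a_h$ and $a_{h+1}=M^\top a_h+\hat\Xi^\top u_h$. The computation in Step 1 of Lemma A.2 gives
$$\hat v(W)-v-\ell(W)=\sum_h(u_h-\nu_h)^\top\hat Z_h.$$
Unrolling the recursion gives
$$\hat\Sigma(u_h-\nu_h)=(I-\hat\Sigma)\nu_h+\sum_{g<h}(M^\top)^{h-1-g}\hat\Xi^\top u_g.\tag{13}$$
Define
$$x_h=\|(I-\hat\Sigma)\nu_h\|+\sum_{g<h}\|(M^\top)^{h-1-g}\hat\Xi^\top\nu_g\|,\qquad \Gamma^2=H\sum_{k=0}^{H-1}\|(M^\top)^k\hat\Xi^\top\|_F^2.$$
By (12), $\|x_h\|_{L^2}\le3\chi\sqrt{LH/K}$. Summing (12) over an orthonormal basis gives $\mathbb E\Gamma^2\le2dLH/K$ and $\mathbb E\|\hat\Sigma-I\|_F^2\le2dL/K$. Hence the event $\mathcal E=\{\hat\Sigma\succeq I/2,\ \Gamma\le1/4\}$ fails with probability at most $CdLH/K$.

Let $y_h=\|u_h-\nu_h\|$, and let $\bar x,\bar y$ be the root mean squares of $(x_h)$ and $(y_h)$. On $\mathcal E$, (13) and Cauchy–Schwarz give
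$$y_h\le2x_h+2\Gamma\bar y\le2x_h+\bar y/2.$$
Thus $\bar y\le4\bar x$ and $y_h\le2x_h+2\bar x$. Consequently,
$$\mathbb E\big[|R(W)|\mathbf 1_{\mathcal E}\big]\le\frac{\sqrt N}\sigma\sum_h\|y_h\mathbf 1_{\mathcal E}\|_{L^2}\|\hat Z_h\|_{L^2}\le C\kappa\sqrt{dLH/K}.$$
Take $\epsilon=(\kappa^2dLH/K)^{1/4}$, which we may assume is at most one. Markov's inequality gives $\mathbb P(|R(W)|>\epsilon)\le C\epsilon$, including for $W\equiv1$. Lemma A.3 completes the proof. ∎

### A.6. Proof of Proposition 6.2: Failure of pooled FQE

Use the fresh design of Section A.4 with $\mu_j=1/d$ and $p_j=1$. Then $L=4d$, $v=H$ and $\sigma=\binom H2$. The variables $2Y_\tau-1$ are i.i.d. uniform signs, independent of the actions and the weights. If every probe has positive total weight, then
$$\hat v(W)=\frac1d\sum_jf(1+X_j),\qquad X_j=\sum_{\tau\text{ probes }j}c_\tau(2Y_\tau-1),$$
where the $c_\tau$ are the weights, normalized to sum to one for each $j$.

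Condition on the actions and the weights, and put $s_j=\sum c_\tau^2$, summing over the probes of $j$. The $X_j$ are independent and symmetric, with $\mathbb EX_j^{2k}\le(2k-1)!!\,s_j^k$. Also $f(1+x)=\sum_{k\ge0}\binom H{k+1}x^k$. If $H^2s_j\le1$, summing this series gives
$$\operatorname{Var}f(1+X_j)\le CH^4s_j,\qquad \mathbb Ef(1+X_j)\ge H+\tbinom H3s_j,\tag{14}$$
$$\mathbb Ef(1+X_j)=H+\tbinom H3s_j+\tbinom H5\Big(3s_j^2-2\sum c_\tau^4\Big)+O(H^7s_j^3).\tag{15}$$

(a) The hypotheses force $d\to\infty$. Without weights, $s_j=1/n_j$, where $n_j$ counts the probes of $j$. Except with probability $de^{-N/(8d)}\le1/d$, all $n_j\ge N/(2d)\ge H^2$.

On that event, (14) bounds the conditional variance of $\hat v$ by $CH^4/N$. By (14) and Jensen's inequality, the conditional bias is at least $\binom H3d/N$. In units of $\sigma/\sqrt N$, the standard deviation is bounded, while the bias is at least $\frac19\sqrt{d^2H/K}\to\infty$.

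(b) Here $N/d=K$. For $k\in\{0,1,2,4\}$, let $S_{j,k}$ be the sum of $W_\tau^k$ over the probes of $j$, with $S_{j,0}=n_j$. Given the weights, $S_{j,k}$ has mean $d^{-1}\sum_\tau W_\tau^k$ and variance at most $d^{-1}\sum_\tau W_\tau^{2k}=O_P(K)$. By Chebyshev's inequality and a union bound, its largest deviation over $j$ is $O_P(\sqrt{dK})$.

For $k=1,2$, we also have $N^{-1}\sum_\tau W_\tau^k=k+O_P(K^{-1/2})$, using Lemma B.4 for Efron's weights. Hence the unweighted and weighted values of $s_j$ satisfy, uniformly in $j$,
$$s_j=\frac{1+O_P(d^{-1/2})}K,\qquad s_j^*=\frac{2+O_P(d^{-1/2})}K.$$
In both cases $\sum c_\tau^4=O_P(K^{-3})$, uniformly in $j$.

By (15), the conditional mean of $\hat v^*-2\hat v+v$ is
$$O_P\Big(\frac{H^3}{K\sqrt d}\Big)+\big(6+o_P(1)\big)\frac{\binom H5}{K^2}+O_P\Big(\frac{H^7}{K^3}\Big).$$
For $H=d$ and $d^2\ll K\ll d^{7/3}$, the middle term dominates. Its ratio to $\sigma/\sqrt N$ has order $(d^{7/3}/K)^{3/2}\to\infty$. By (14), the conditional standard deviation is $O_P(\sigma/\sqrt N)$. Therefore
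$$\mathbb P(\hat v^*-\hat v\le\hat v-v)\to0.$$
The interval covers $v$ only if $\mathbb P^*(\hat v^*-\hat v\le\hat v-v)\ge\delta/2$. By Markov's inequality, this event has probability tending to zero. ∎

## B. Supporting Results

**Lemma B.1 (Matrix Chernoff bounds; Tropp, 2012).** Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\rho$. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $\mathbb ES$. Then
$$\mathbb P\big(\lambda_{\min}(S)\le\tfrac34\mu_{\min}\big)\le de^{-\mu_{\min}/(32\rho)},$$
and $\mathbb P(\lambda_{\max}(S)\ge x)\le d\,2^{-x/\rho}$ for all $x\ge6\mu_{\max}$.

**Lemma B.2 (Berry–Esseen theorem).** If the $X_i$ are independent and centered with $\sum\mathbb EX_i^2=s^2>0$, then
$$\sup_x\Big|\mathbb P\Big(\sum X_i\le sx\Big)-\Phi(x)\Big|\le Cs^{-3}\sum\mathbb E|X_i|^3.$$

**Lemma B.3 (Burkholder, 1973).** Martingale differences $X_i$ satisfy $\mathbb E(\sum X_i)^4\le C\,\mathbb E(\sum X_i^2)^2$.

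**Lemma B.4 (Joag-Dev & Proschan, 1983).** Multinomial vectors are negatively associated. In particular, nondecreasing functions of two different coordinates have nonpositive covariance.
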